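\documentclass[a4paper, 11pt]{article}
\usepackage{amsmath, amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ylo}{y_{\mathrm{lo}}}
\newcommand{\yhi}{y_{\mathrm{hi}}}
\newenvironment{Proof}{\noindent{\sc Proof}: }{\par\noindent Q.E.D.\par\medskip}

\title{An Approximation Scheme for Multicampaign Assignment with Low-Rank Preferences and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\it multicampaign assignment}, $k$ campaigns are distributed among $n$ customers whose responses depend on how many recommendations they receive.
The preferences are usually predicted, and latent-factor predictors produce matrices of low rank.
We prove that the problem has a deterministic polynomial-time approximation scheme whenever the nonnegative preference matrix has fixed rank.
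The numbers of customers and campaigns are unrestricted, every customer may have an arbitrary response suppression function, and all lower and upper capacity bounds are met exactly.
We also determine the limits of this result.
Unless P $=$ NP, there is no fully polynomial scheme even at rank one.
At rank $o(\log k)$ and any fixed accuracy, our scheme takes $2^{k^{o(1)}}$ times a polynomial, whereas at rank $O(\log k)$ every fixed ratio above $1-1/e$ is NP-hard to achieve.\\
{\bf Keywords}: Approximation scheme, low-rank preferences, personalized marketing, multicampaign assignment.
\end{abstract}

\section{Introduction}
A firm that runs many personalized campaigns cannot choose their audiences separately.
The same customers score well for many of them, and a customer who receives too many recommendations responds less to each.
Kim and Moon \cite{KM06} formalized the joint choice as the {\em multicampaign assignment problem} (MCAP).
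Their dynamic program solves it in polynomial time when the number of campaigns is fixed.
For larger instances there are constructive, Lagrangian, and particle swarm heuristics \cite{DC08,KM06,KYM08}.
Kim and Yoon \cite{KY09} proposed a practical version, in which each customer has a personal response suppression function, and proved it NP-hard.
They took this as a justification for heuristics.

Results on special cases suggest that the obstacle goes beyond exact optimization.
The seminar assignment problem is MCAP with unit capacities and $0/1$-valued response functions.
Bar-Noy and Rabanca \cite{BR16} gave a $(1-1/e)$-approximation for it, together with a matching hardness result.
Blumrosen and Dobzinski \cite{BD07} obtained a constant ratio for welfare maximization in congestion games with unrestricted externalities, another unit-capacity relative.
Onn \cite{On26} recently proved that optimizing functions of the row and column sums of a binary matrix is NP-hard, although that problem has no preferences at all.

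The preferences in MCAP, however, come from a predictor such as collaborative filtering \cite{KY09}.
A linear predictor with $d$ latent factors produces a preference matrix of rank at most $d$.
In this paper, we show that this property of the nonnegative preference matrix is enough to compute near-optimal assignments.
For rank $d$, $k \ge 2$ campaigns, and input length $N$, we obtain a $(1-\varepsilon)$-approximation in time
$$k^{2^{O(d/\varepsilon)}} N^{O(1)}.$$
For fixed $d$ this is a polynomial-time approximation scheme (PTAS) for the whole model of \cite{KY09}, including nonmonotone response functions and two-sided capacities.
To our knowledge, no such scheme was known even at rank one.
We also prove that, unless P $=$ NP, the scheme can neither be made fully polynomial at rank one nor be extended to a PTAS at logarithmic rank.

Known algorithms for low-rank objectives, e.g., \cite{MS13}, assume that the entire objective depends on a fixed number of linear forms.
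Here it depends on $d+1$ forms for each of the $n$ customers, and one additional recommendation can destroy a customer's whole value.
We show that a linear relaxation can nevertheless be rounded at the loss of a small fraction of its value plus $O(\log k)$ customers, for fixed rank and accuracy.
We then show that the $O(\log k)$ most valuable customers can be described well enough with $O(\log k)$ bits in total.
Enumerating such a short description is an idea used by Chekuri and Khanna \cite{CK05} for the multiple knapsack problem.

Section~\ref{sec:pre} states the problem and turns it into a packing problem.
Section~\ref{sec:ptas} develops the approximation scheme.
Section~\ref{sec:hard} proves the two hardness results, and Section~\ref{sec:con} concludes.

\section{Preliminaries\label{sec:pre}}
\subsection{Multicampaign Assignment}
We use the model of \cite{KY09}, with $n$ customers and $k$ campaigns.

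\noindent
{\bf Input}:\\
-- a positive integer weight $w_j$ for each campaign $j$;\\
-- a nonnegative integer preference matrix $P=(p_{ij})$;\\
-- a response suppression function $r_i:\{0,\ldots,k\}\to[0,1]$ for each customer $i$, given as a table of rational numbers, with $r_i(0)=0$.

\noindent
{\bf Constraints}:
Campaign $j$ must go to at least $b_j$ and at most $b^j$ customers, where $0\le b_j\le b^j\le n$ are integers.
We write $\boldsymbol{b_*}$ and $\boldsymbol{b^*}$ for the two vectors of bounds.

\noindent
{\bf Output}:
A binary $n\times k$ matrix $M=(m_{ij})$ whose column sums obey these bounds.

\noindent
{\bf Objective}:
Maximize the fitness
$$F(M)=\sum_{i=1}^n\sum_{j=1}^k w_j\, r_i(h_i)\,p_{ij}\,m_{ij},\qquad\text{where } h_i=\sum_{j=1}^k m_{ij}.$$
We denote the maximum by $\OPT$.

\subsection{Rank of Preferences\label{sec:rank}}
Define the {\em value vector} $c_{ih}=(w_j r_i(h)p_{ij})_{j=1}^k$.
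If $m_i$ is the $i$th row of $M$, then $F(M)=\sum_i c_{ih_i}\cdot m_i$.
Let $V$ be the span of all value vectors.
Each is a multiple of a row of $P\,\mathrm{diag}(w)$, so $\dim V$ is at most the ordinary real rank of $P$.

Our algorithm uses only two properties: the vectors $c_{ih}$ are nonnegative, and $\dim V\le d$, where $d \ge 1$.
It does not need a nonnegative factorization of $P$.
We also fix an integer $H\ge2$ such that $c_{ih}=0$ whenever $h>H$.
One can always take $H=\max\{k,2\}$.

\subsection{Plans}
A {\em row} is a vector $y\in[0,1]^k$.
Its {\em degree} is $|y|=\sum_j y_j$, and its {\em footprint} is $\phi(y)=(y,\one-y)\in\mathbb{R}^{2k}$.
The map $\phi$ is affine and nonnegative on rows.
A lower bound on the ones in a column is an upper bound on its zeros.
Hence $M$ is feasible exactly when $\sum_i\phi(m_i)\le\beta$, where $\beta=(\boldsymbol{b^*},\,n\one-\boldsymbol{b_*})$.

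\begin{Def}
A {\em plan} consists of a set $S$ of customers and a row $y_i$ of integer degree $h_i$ for each $i\in S$, such that $\sum_{i\in S}\phi(y_i)\le\beta$.
Its value is $\sum_{i\in S}c_{ih_i}\cdot y_i$.
\end{Def}

\begin{Lem}\label{lem:plan}
From a plan, one can compute in polynomial time a feasible matrix $M$ whose fitness is at least the value of the plan.
\end{Lem}

\begin{Proof}
Fix $S$ and the degrees $h_i$.
The plans with these data are the matrices with entries in $[0,1]$, row sums $h_i$, and $j$th column sum between $|S|-(n-b_j)$ and $b^j$.
They form a bipartite flow polytope with integer bounds, so we can find an optimal one that is binary.
If its $j$th column sum is below $b_j$, the deficit is at most $n-|S|$.
We cover the deficit with customers outside $S$, whose contributions are nonnegative.
\end{Proof}

\section{Approximation Scheme for Multicampaign Assignment\label{sec:ptas}}
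Throughout this section, $C\ge21$ is an integer and $\delta=1/C$.
Polynomial running times may also depend polynomially on $C$.
We will call a customer {\em heavy} or {\em light} according to whether its value in an optimal matrix exceeds a threshold $\omega$.
Sections~\ref{sec:cluster} and~\ref{sec:light} treat the light customers, and Sections~\ref{sec:deg} and~\ref{sec:net} treat the heavy ones.

\subsection{Clustering Rows\label{sec:cluster}}
The first lemma says that most rows of any family fall into a bounded number of clusters.
The mean of a cluster, together with a little of the overall mean, can replace each of its members.

We use two facts from convex geometry.
First, every convex body $Q$ has an interior point $c_0$, its Santal\'o point, such that the polar of $Q-c_0$ has its centroid at the origin \cite{Sch14}.
Second, if a convex body $D\subset\mathbb{R}^t$ has its centroid at the origin, then $\mathrm{vol}(D\cap -D)\ge2^{-t}\,\mathrm{vol}(D)$ \cite{MP00}.

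\begin{Lem}\label{lem:cluster}
Let each element $e$ of a finite set have a mass $x_e>0$, a row $y_e$, and a nonnegative vector $c_e\in V$ with $c_e\cdot y_e>0$.
Let $X$ be the total mass and $\bar y$ the weighted mean row.
In polynomial time, the set can be partitioned into clusters $T$, with masses $x_T$ and weighted mean rows $y_T$, such that
\begin{itemize}
\item[(a)] $c_e\cdot(y_T+\delta\bar y)\ge c_e\cdot y_e$ for every $e\in T$, and
\item[(b)] $\sum_T\min\{1,x_T\}\le\delta X+\Gamma$, where $\Gamma=(48C^2)^d$.
\end{itemize}
\end{Lem}

\begin{Proof}
Every $c_e\cdot\bar y$ is positive.
Let $Q$ be the convex hull of the vectors $c_e/(c_e\cdot\bar y)$.
It lies in $\{c\in V: c\cdot\bar y=1\}$, so its dimension is at most $d-1$.
Define
$$\mathrm{dist}(e,f)=\max_{c\in Q}|c\cdot(y_e-y_f)|.$$
Greedily choose a maximal set of centers with pairwise distances greater than $\delta/2$, and assign each element to a center within distance $\delta/2$.
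Each cluster has diameter at most $\delta$.
Thus $c_e\cdot(y_e-y_T)\le\delta\,c_e\cdot\bar y$ for $e\in T$, which is (a).

For (b), let $c_0$ be the Santal\'o point of $Q$ in its affine hull.
Let $Q^\circ$ be the set of vectors $g$ in the span of $Q-c_0$ such that $g\cdot(c-c_0)\le1$ for all $c\in Q$.
(If $Q$ is a point, then $c_0$ is that point and $Q^\circ=\{0\}$.)
For $c \in Q$, write
$$c\cdot y_e=a_e-g_e\cdot(c-c_0),$$
where $a_e=c_0\cdot y_e$ and $g_e$ lies in the span of $Q-c_0$.
This function is nonnegative on $Q$ and is not identically zero.
Therefore $a_e>0$ and $g_e\in a_eQ^\circ$.

The weighted mean of the $a_e$ is $c_0\cdot\bar y=1$.
If a center has $a_e>2/\delta$, then every member $f$ of its cluster has $a_f>1/\delta$.
By Markov's inequality, these clusters have total mass at most $\delta X$.

For every other center, $(a_e,g_e)$ lies in $(2/\delta)D$, where $D=[-1,1]\times Q^\circ$.
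The body $D$ has dimension at most $d$ and centroid $0$.
Put $D_0=D\cap-D$.
If the points of two elements differ by a vector in $(\delta/4)D_0$, their distance is at most $\delta/2$.
So the translates of $(\delta/8)D_0$ by the points of these centers are disjoint, and they lie in $(3/\delta)D$.
Comparing volumes, there are at most $2^d(24/\delta^2)^d=\Gamma$ such centers.
\end{Proof}

\subsection{Rounding the Light Customers\label{sec:light}}
In the relaxation, a customer may split a unit of mass among several degrees.
The next lemma selects at most one of them.
As in \cite{ST93}, the selection is a bipartite matching.
Put
$$\Lambda=6C\,\Gamma\lceil\log_2H\rceil.$$

\begin{Lem}\label{lem:round}
Let $E$ be a set of pairs $e=(i,h)$ of a customer and a degree, and write $c_e=c_{ih}$ and $h_e=h$.
Suppose that each pair has a mass $x_e>0$, a row $y_e$ of degree $h_e$, and a credit $v_e$ with $0<v_e\le\min\{\omega,\,c_e\cdot y_e\}$.
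Suppose also that the pairs of each customer have total mass at most $1$.
In polynomial time, one can find a set $E'\subseteq E$ with at most one pair per customer, and a row $z_e$ of degree $h_e$ for each $e\in E'$, such that
\begin{itemize}
\item[(a)] $c_e\cdot z_e\ge(1-2\delta)v_e$ for every $e\in E'$,
\item[(b)] $\sum_{e\in E'}\phi(z_e)\le\sum_{e\in E}x_e\phi(y_e)$, and
\item[(c)] $\sum_{e\in E'}v_e\ge(1-6\delta)\sum_{e\in E}x_ev_e-\Lambda\omega$.
\end{itemize}
\end{Lem}

\begin{Proof}
All degrees are at most $H$, since the credits are positive.
For $t\ge0$, let class $t$ consist of the pairs with $2^{-t-1}\omega<v_e\le2^{-t}\omega$.

{\bf Forming clusters.}
Consider a nonempty class, of mass $X$, and sort it by degree.
Remove mass $\delta X$ from each end, splitting the mass of a pair if necessary.
Let $\ylo$ and $\yhi$ be the weighted mean rows of the two removed tails.
Let $h^-$ and $h^+$ be the least and greatest remaining degrees.
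Then $|\ylo|\le h^-$ and $|\yhi|\ge h^+$.

Divide the integers of $[h^-,h^+]$ into {\em cells}.
The endpoints are cells by themselves.
The other integers $h$ are grouped by the two values $\lfloor\log_{1+\delta}(h-h^-)\rfloor$ and $\lfloor\log_{1+\delta}(h^+-h)\rfloor$.
Both are monotone in $h$, so there are at most $2\log_{1+\delta}H+3\le3C\lceil\log_2H\rceil$ cells.
Any two numbers $h$ and $h'$ in the convex hull of a cell satisfy
\begin{equation}\label{eq:cell}
|h-h'|\le\delta\min\{h'-h^-,\;h^+-h'\}.
\end{equation}
Apply Lemma~\ref{lem:cluster} to the remaining mass in each cell.
For a cluster $T$ in a cell with mean row $\bar y$, put $\tilde y_T=(1-\delta)y_T+\delta\bar y$.
By Lemma~\ref{lem:cluster}(a), $c_e\cdot\tilde y_T\ge(1-\delta)v_e$ for every $e\in T$.
Since $\phi$ is affine, the sum of $x_T\phi(\tilde y_T)$ over the clusters of a cell equals the weighted footprint of that cell.

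{\bf Selecting pairs.}
Now consider all classes together.
Let $E'$ have maximum credit among the sets of remaining pairs with at most one pair per customer and at most $\lfloor x_T\rfloor$ pairs from each cluster $T$.
This is a capacitated matching problem between customers and clusters, and its linear relaxation is integral.
Multiplying the remaining masses in each $T$ by $\lfloor x_T\rfloor/x_T$ gives a fractional solution.

In class $t$, of mass $X$, this solution loses the two tails and at most $\min\{1,x_T\}$ in each cluster.
By Lemma~\ref{lem:cluster}(b), the lost mass is at most $3\delta X+\Lambda/2$.
The lost credit is therefore at most $6\delta$ times the weighted credit of the class, plus $2^{-t}\omega\Lambda/2$.
Summing over $t$ gives (c).

{\bf Correcting degrees.}
Let $e\in E'$ belong to cluster $T$.
Both $h_e$ and $|\tilde y_T|$ lie in the convex hull of its cell.
By (\ref{eq:cell}), there is a $\theta\in[0,\delta]$ such that one of the rows
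$$(1-\theta)\tilde y_T+\theta\ylo\qquad\text{and}\qquad(1-\theta)\tilde y_T+\theta\yhi$$
has degree exactly $h_e$.
Let $z_e$ be this row.
Then $c_e\cdot z_e\ge(1-\delta)^2v_e$, which gives (a).
Moreover,
$$\phi(z_e)\le\phi(\tilde y_T)+\delta\phi(\ylo)+\delta\phi(\yhi).$$
At most $x_T$ pairs are selected from $T$, so the first terms fit in the footprints of the cells.
At most $X$ pairs are selected from the class, so the other terms fit in the footprints of its two tails.
This gives (b).
\end{Proof}

\subsection{Guessing the Degrees of the Heavy Customers\label{sec:deg}}
For the loss $\Lambda\omega$ to be small, we must allow on the order of $\log H$ heavy customers.
Trying all their degrees would take quasi-polynomial time.
Instead, we guess an interval for each degree and reserve enough capacity for every degree in it.

\begin{Def}
A {\em flexible row} for a nonempty interval $J$ of integers is a pair of rows $y^-\le y^+$ with $|y^-|\le\min J$ and $|y^+|\ge\max J$.
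Its footprint is $(y^+,\one-y^-)$.
A {\em template} is a multiset of such intervals.
\end{Def}

For every $h\in J$, the segment from $y^-$ to $y^+$ contains a row $y$ of degree $h$.
It satisfies $y\ge y^-$ and $\phi(y)\le(y^+,\one-y^-)$.

\begin{Lem}\label{lem:template}
Given $K$, one can list $H^{O(C)}2^{O(CK)}$ templates of at most $K$ intervals each, in time of the same order, so that the following holds.
Take any family of at most $K$ binary rows $y_s$ of degree at most $H$, with values $v_s\ge0$.
Then there are a subfamily $R$ carrying at least a fraction $1-5\delta$ of the total value, and intervals $J_s\ni|y_s|$ with flexible rows $(y_s^-,y_s^+)$ for $s\in R$, such that
\begin{itemize}
\item[(a)] the intervals $J_s$ form a listed template,
\item[(b)] $y_s^-\ge(1-\delta)y_s$ for every $s\in R$, and
\item[(c)] the total footprint of the flexible rows is at most that of the original family.
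\end{itemize}
\end{Lem}

\begin{Proof}
To keep a row {\em exactly} means to set $J_s=\{|y_s|\}$ and $y_s^-=y_s^+=y_s$.
If there are at most $C+2$ rows, keep them all exactly.
Otherwise, keep the $C$ most valuable rows exactly.
Among the others, discard one row of least degree $h^-$ and another of greatest degree $h^+$.
This loses at most a fraction $2\delta$ of the value.
Keep exactly any further rows of degree $h^-$ or $h^+$.

The degrees of the rows still to be treated lie in the open interval $(h^-,h^+)$.
Cut this interval into half-open {\em zones} at the points
$$h^-+(h^+-h^-)\,\frac{2^\sigma}{1+2^\sigma},\qquad\sigma\in\mathbb{Z}.$$
The lengths of adjacent zones differ by a factor of at most $2$, and only $O(\log H)$ zones contain an integer.
Number the zones occupied by these rows as $1,2,\ldots$ from left to right.
By averaging, there is a residue $a$ such that the zones numbered $a-1$, $a$, or $a+1$ modulo $C$ carry at most a fraction $3\delta$ of the value.
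Discard their rows.
From each zone numbered $a$ modulo $C$, choose one discarded row as a {\em donor}.
The two extreme rows discarded earlier are also donors.

Consider a row $y$ in a kept zone $Z$ that has length $\ell$ and contains $K_Z$ rows.
Let $\ylo$ and $\yhi$ be the nearest donors to the left and right of $Z$.
On each side, the whole zone adjacent to $Z$ lies between $Z$ and the donor.
Hence
$$|y|-|\ylo|\ge\ell/2\qquad\text{and}\qquad|\yhi|-|y|\ge\ell/2.$$
Set $\theta=\delta/K_Z$ and, taking minima and maxima coordinatewise, define
$$y^-=(1-\theta)y+\theta\min\{y,\ylo\},\qquad y^+=(1-\theta)y+\theta\max\{y,\yhi\}.$$
Then (b) holds, $|y^-|\le|y|-\theta\ell/2$, and $|y^+|\ge|y|+\theta\ell/2$.
Cut $Z$ into $2CK_Z$ pieces of length $\theta\ell/2$.
Let $J$ be the set of integers in the piece containing $|y|$.
Then $(y^-,y^+)$ is a flexible row for $J$.

For (c), observe that
$$y^+\le y+\theta\yhi,\qquad \one-y^-\le(\one-y)+\theta(\one-\ylo).$$
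Thus the rows of $Z$ together use a fraction $\delta$ of the ones of their right donor and a fraction $\delta$ of the zeros of their left donor.
Fewer than $C$ kept zones lie between consecutive donors, so the footprints of the donors cover all these uses.

It remains to count the templates that can arise.
There are $H^{O(C)}$ choices for the at most $C+2$ specified degrees, including $h^-$ and $h^+$.
There are $2^{K+O(\log H)}$ choices for the numbers of kept rows at $h^-$, at $h^+$, and in each zone.
In a zone $Z$, there are at most $2^{(2C+1)K_Z}$ multisets of $K_Z$ pieces.
We list all these choices, omitting those with an empty interval.
\end{Proof}

\subsection{Guessing the Preferences of the Heavy Customers\label{sec:net}}
We will guess the value vectors of all heavy customers at once, as one point in a space of logarithmic dimension.
This requires a net of singly exponential size.
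Such nets are known, and Alon et al.\ \cite{ALSV13} used them for optimization with low-rank matrices.
We include a short construction for the case that we need.

\begin{Lem}\label{lem:net}
Let $\mathcal{Y}\subset\mathbb{R}^m$ be a rational linear image of a nonempty polytope given by rational inequalities.
Define the seminorm $\|u\|=\max_{\xi\in\mathcal{Y}}|u\cdot\xi|$.
In time $C^{O(m)}$ times a polynomial, one can compute a $\delta$-net of the unit ball, i.e., a finite set $\mathcal{N}$ such that every $u$ with $\|u\|\le1$ is within distance $\delta$ of $\mathcal{N}$.
\end{Lem}

\begin{Proof}
By linear programming and duality, we can evaluate the seminorm and minimize it over an affine subspace in polynomial time.
Let $W_t$ be the span of the first $t$ coordinate vectors $e_1,\ldots,e_t$.
We construct a $\delta$-net $\mathcal{N}_t$ of the unit ball of $W_t$, starting with $\mathcal{N}_0=\{0\}$.

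Let $f_t$ minimize the seminorm on $e_t+W_{t-1}$.
If $\|f_t\|=0$, take $\mathcal{N}_t=\mathcal{N}_{t-1}$.
Otherwise, scale $f_t$ to have seminorm $1$.
Every $u$ in the unit ball of $W_t$ is then $\lambda f_t+u'$ with $|\lambda|\le1$, $u'\in W_{t-1}$, and $\|u'\|\le2$.
Hence
$$\mathcal{A}=\{j\delta f_t: j\in\mathbb{Z},\ |j|\le C\}+2\mathcal{N}_{t-1}$$
is a $3\delta$-net, and $\mathcal{A}+3\delta\mathcal{A}$ is a $9\delta^2$-net.
Delete from the latter all points of seminorm greater than $2$, and let $\mathcal{N}_t$ be a maximal $\delta/2$-separated subset of the rest.
It is a $\delta$-net because $9\delta^2+\delta/2\le\delta$.

Comparing volumes modulo the null space of the seminorm gives $|\mathcal{N}_t|\le(1+8C)^t$.
So every intermediate set has size $C^{O(m)}$.
All points are combinations of $f_1,\ldots,f_m$ with coefficients of $O(m\log C)$ bits.
\end{Proof}

\subsection{The Algorithm}
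Given a threshold $\omega$ and a template $J_1,\ldots,J_L$, we define a polytope $\mathcal{P}$.
Its variables are a flexible row $(y_s^-,y_s^+)$ for each $J_s$ and, for each customer $i$ and degree $h$, two numbers $x_{ih},g_{ih}\ge0$ and a vector $Y_{ih}\in\mathbb{R}^k$.
The remaining constraints are
\begin{gather*}
\sum_h x_{ih}\le1,\qquad 0\le Y_{ih}\le x_{ih}\one,\qquad \one\cdot Y_{ih}=h\,x_{ih},\\
g_{ih}\le\omega x_{ih},\qquad g_{ih}\le c_{ih}\cdot Y_{ih},\\
\sum_{s=1}^L(y_s^+,\one-y_s^-)+\sum_{i,h}(Y_{ih},\,x_{ih}\one-Y_{ih})\le\beta.
\end{gather*}
If $\mathcal{P}$ is nonempty, it defines a seminorm on $V^L$ by
$$\|(u_1,\ldots,u_L)\|=\max_{\mathcal{P}}\Bigl|\sum_{s=1}^L u_s\cdot y_s^-\Bigr|.$$

We may assume that some value vector is nonzero.
A positive $\OPT$ lies between the least positive entry of the value vectors and $nk$ times the greatest.
So we can list polynomially many powers of two, one of which satisfies $\OPT\le U\le2\,\OPT$ if $\OPT>0$.
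Put $K=2^CC\Lambda$.
The algorithm tries every listed $U$, every threshold $\omega=2^{-t}\delta U/\Lambda$ with $1\le t\le C$, and every template of Lemma~\ref{lem:template} for which $\mathcal{P}$ is nonempty.
For each choice, it computes the net $\mathcal{N}\subset V^L$ of Lemma~\ref{lem:net} and does the following for every $u\in U\mathcal{N}$.
\begin{enumerate}
\item Maximize $\sum_s u_s\cdot y_s^-+\sum_{i,h}g_{ih}$ over $\mathcal{P}$.
\item Apply Lemma~\ref{lem:round} to the pairs $(i,h)$ with $g_{ih}>0$, using masses $x_{ih}$, rows $Y_{ih}/x_{ih}$, and credits $g_{ih}/x_{ih}$.
\item Find a maximum-weight matching between the customers and the indices $s$, where the weight of $(i,s)$ is $\max_{h\in J_s}c_{ih}\cdot y_s^-$.
Give each matched customer a row of the maximizing degree on the segment from $y_s^-$ to $y_s^+$.
Drop any row that this customer received in Step 2.
\item Apply Lemma~\ref{lem:plan} to the resulting plan.
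\end{enumerate}
The rows in Step 4 form a plan by Lemma~\ref{lem:round}(b) and the last constraint of $\mathcal{P}$.
The empty template is always tried, so at least one feasible matrix is found.
The algorithm returns the best one.

\begin{Thm}\label{thm:ptas}
Suppose that the value vectors are nonnegative, span a space of dimension at most $d$, and vanish for degrees above $H\ge2$.
For every $\varepsilon\in(0,1)$, a feasible matrix $M$ with $F(M)\ge(1-\varepsilon)\OPT$ can be computed deterministically in time
$$H^{2^{O(d/\varepsilon)}}N^{O(1)},$$
where $N$ is the input length and the implied constants are absolute.
In particular, {\em MCAP} has a {\em PTAS} for preference matrices of any fixed rank.
\end{Thm}

\begin{Proof}
Take $C=\lceil21/\varepsilon\rceil$.
Then $K=2^{O(d/\varepsilon)}\log H$.
There are $H^{O(C)}2^{O(CK)}$ templates, and each net has $C^{O(dK)}$ points.
This gives the running time.

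For the guarantee, assume $\OPT>0$ and take $U$ with $\OPT\le U\le2\,\OPT$.
Fix an optimal matrix, and let $h_i^*$ and $v_i^*$ be the degree and value of customer $i$ in it.

{\bf The threshold.}
Let $\nu(\omega)$ be the number of customers with $v_i^*>\omega$.
The thresholds tried form a geometric sequence, so those below $v_i^*$ sum to at most $2v_i^*$.
Thus $\sum_\omega\omega\,\nu(\omega)\le2\,\OPT$, and one of the $C$ thresholds satisfies
\begin{equation}\label{eq:omega}
\omega\,\nu(\omega)\le2\delta\,\OPT,\qquad\Lambda\omega\le\delta\,\OPT.
\end{equation}
The second inequality holds for all of them.
Fix this $\omega$.
The number of heavy customers is $\nu(\omega)\le U/\omega\le K$.

{\bf The template.}
Heavy customers have positive value, so their degrees are at most $H$.
Apply Lemma~\ref{lem:template} to their rows, with values $v_i^*$.
Let $i_1,\ldots,i_L$ be the customers kept, and consider the resulting template.
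Put $u_s^*=c_{i_sh^*_{i_s}}$ and
$$\Phi=\sum_s u_s^*\cdot y_s^-+\sum_{i,h}g_{ih}.$$
Take the flexible rows supplied by the lemma.
For every light customer $i$, set $x_{ih_i^*}=1$ and $g_{ih_i^*}=v_i^*$, and let $Y_{ih_i^*}$ be its optimal row.
With all other variables zero, this is a point of $\mathcal{P}$ at which $\Phi\ge(1-6\delta)\OPT$.

{\bf The net point.}
Consider any point of $\mathcal{P}$.
Since $h_{i_s}^*\in J_s$, we can give each customer $i_s$ a row of degree $h_{i_s}^*$ on the segment from $y_s^-$ to $y_s^+$.
This is a plan of value at least $\sum_s u_s^*\cdot y_s^-$.
By Lemma~\ref{lem:plan} and nonnegativity, that sum lies in $[0,\OPT]$.
Therefore $\|u^*\|\le\OPT\le U$, and the algorithm tries some $u$ with $\|u-u^*\|\le\delta U\le2\delta\,\OPT$.

For this $u$, the objective of Step 1 differs from $\Phi$ by at most $2\delta\,\OPT$ everywhere on $\mathcal{P}$.
Let $A=\sum_s u_s^*\cdot y_s^-$ and $G=\sum_{i,h}g_{ih}$ at the point found in Step 1.
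Then $A,G\ge0$ and
$$A+G\ge(1-10\delta)\OPT.$$

{\bf The final plan.}
Matching $i_s$ with $s$ is allowed in Step 3, so that step produces value at least $A$.
It drops at most $L\le\nu(\omega)$ pairs from Step 2, each of credit at most $\omega$.
By Lemma~\ref{lem:round}(c) and (\ref{eq:omega}), the surviving pairs have credit at least $(1-6\delta)G-3\delta\,\OPT$.
By Lemma~\ref{lem:round}(a), the value of the plan is at least
\begin{align*}
A+(1-2\delta)\bigl((1-6\delta)G-3\delta\,\OPT\bigr)
&\ge(1-8\delta)(A+G)-3\delta\,\OPT\\
&\ge(1-21\delta)\OPT\ \ge\ (1-\varepsilon)\OPT.
\end{align*}
Lemma~\ref{lem:plan} completes the proof.
\end{Proof}

The proof never uses the product form of $c_{ih}$.
It therefore also gives a PTAS in the following cases.
\begin{itemize}
\item Welfare maximization in congestion games \cite{BD07} where each player chooses one resource and the nonnegative utility matrix has fixed rank.
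Here the rows of that matrix are indexed by a resource and its load, and the dependence on the load is arbitrary.
Resources play the role of customers, players play the role of campaigns, and $b_j=b^j=1$.
\item Seminar assignment \cite{BR16} with a nonnegative profit matrix of fixed rank.
We give value zero to forbidden sizes and empty any seminar that ends up with such a size.
\item The maximization form of column sum optimization \cite{On21}, for nonnegative functions $f_i$ with $f_i(0)=0$.
After transposition, we take $b_j=b^j$ and $c_{ih}=(f_i(h)/h)\one$ for $h\ge1$.
\end{itemize}

\section{Computational Complexity at Low Rank\label{sec:hard}}
We first show that the dependence on $1/\varepsilon$ cannot be polynomial, even with constant preferences and decreasing responses.

\begin{Thm}\label{thm:one}
{\em MCAP} is strongly NP-hard, and has no fully polynomial-time approximation scheme unless {\em P $=$ NP}, even when $p_{ij}=1$, $b_j=0$, and $b^j=1$ for all $i$ and $j$, and every $r_i$ is nonincreasing on the positive integers.
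\end{Thm}

\begin{Proof}
We reduce from 3-Partition, which is strongly NP-complete \cite{GJ79}.
We are given integers $s_1,\ldots,s_{3q}$, strictly between $B/4$ and $B/2$, with sum $qB$.
The question is whether they split into $q$ triples of sum $B$.

Put $\tau=2Bq^3$.
For $\ell=1,\ldots,q$, let $t_\ell=\lceil\tau/\ell^2\rceil$ and create $3t_\ell+B$ campaigns of weight $\ell$.
Create one customer for each $s_i$, and define
$$h_{i\ell}=t_\ell+s_i,\qquad a_{i\ell}=\ell+\frac{\tau}{\ell\,h_{i\ell}},\qquad h_{i,q+1}=0.$$
The numbers $h_{i\ell}$ strictly decrease with $\ell$.
From $\tau/\ell^2<h_{i\ell}\le\tau/\ell^2+B$, we get
\begin{equation}\label{eq:a}
2\ell-\tfrac12\le a_{i\ell}<2\ell.
\end{equation}
Set $r_i(h)=a_{i\ell}/(2q)$ for $h_{i,\ell+1}<h\le h_{i\ell}$, and $r_i(h)=0$ for $h>h_{i1}$.
These functions are nonincreasing on the positive integers and take values in $[0,1]$.
The number of campaigns and all numerators and denominators are polynomial in $q$ and $B$.

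For a feasible $M$, define the surplus of customer $i$ by
$$\sigma_i=\sum_j\bigl(2q\,r_i(h_i)\,w_j-w_j^2\bigr)m_{ij}.$$
Then $2qF(M)$ is $\sum_i\sigma_i$ plus the sum of $w_j^2$ over the assigned campaigns.
If $h_i=0$ or $h_i>h_{i1}$, then $\sigma_i\le0$.
Suppose instead that $h_{i,\ell+1}<h_i\le h_{i\ell}$.
By (\ref{eq:a}), the function $w\mapsto a_{i\ell}w-w^2$ on the integers has its maximum at $w=\ell$.
That maximum is $\tau/h_{i\ell}\ge1/2$, and every other integer gives at least $1/2$ less.
Consequently, $\sigma_i=\tau$ if the customer receives exactly $h_{i\ell}$ campaigns, all of weight $\ell$, for some $\ell$.
In every other case, $\sigma_i\le\tau-1/2$.

Let $T=3q\tau+\sum_jw_j^2$.
It follows that either $2qF(M)=T$ or $2qF(M)\le T-1/2$.
Equality can be attained exactly when the customers split into groups $S_1,\ldots,S_q$ with
$$\sum_{i\in S_\ell}(t_\ell+s_i)=3t_\ell+B\qquad\text{for every }\ell.$$
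At most two customers give too small a sum, and at least four give too large a sum.
So these splits are precisely the solutions of the 3-Partition instance.
Finally, $T$ is polynomially bounded, and an approximation with $\varepsilon=1/(4T)$ decides the instance.
\end{Proof}

We next let the rank grow.
We use Feige's hardness theorem for maximum coverage \cite[Theorem 5.3]{Fei98}, with the parameters that its construction provides.
For every $\gamma>0$, there are constants $s$ and $q$ for which the following problem is NP-hard.
Given $n$ sets of size $s$ in a universe of $s\kappa$ elements, where $\kappa\le n\le q\kappa$, distinguish between two cases:\\
-- YES: some $\kappa$ of the sets partition the universe;\\
-- NO: any $\kappa$ of the sets cover at most $(1-1/e+\gamma)s\kappa$ elements.\\
By duplicating elements, we may assume $s\ge6$.

\begin{Thm}\label{thm:log}
Fix $\alpha>0$, and consider instances of {\em MCAP} with $\mathrm{rank}\,P\le\alpha\log_2k$, unit weights, $\boldsymbol{b_*}=0$, and one response suppression function common to all customers.
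\begin{itemize}
\item[(a)] For every fixed $\varepsilon>0$, it is NP-hard to achieve the ratio $1-1/e+\varepsilon$.
\item[(b)] There is an absolute constant $\rho<1$ such that it is NP-hard to achieve the ratio $\rho$ even when the common function is nonincreasing on the positive integers.
\end{itemize}
\end{Thm}

\begin{Proof}
We first construct the gaps and then reduce the rank.

For (a), we use a variant of the reduction in \cite{BR16}, with $\gamma=\varepsilon/2$.
The customers are the sets, the campaigns are the elements, $P$ is the incidence matrix, and $b^j=1$.
Set $r(s)=1$ and $r(h)=0$ for $h\ne s$.
In the YES case, $\OPT=s\kappa$.
At most $\kappa$ customers can have degree $s$, so in the NO case $\OPT\le(1-1/e+\gamma)s\kappa$.

For (b), take $\gamma=1/30$, so that $1-1/e+\gamma<2/3$.
Add a special campaign with upper bound $n-\kappa$ and preference $s$ for every customer.
Now set $r(1)=1$, $r(h)=1/2$ for $2\le h\le s$, and $r(h)=0$ for $h>s$.
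No customer can contribute more than $s$.
In the YES case, $\OPT\ge(n-\kappa)s+s\kappa/2$.
In the NO case, choose $\kappa$ customers who do not receive the special campaign.
Together they contribute at most $(2s\kappa/3+\kappa)/2\le5s\kappa/12$.
So the bounds for the two cases differ by $s\kappa/12$, while $\OPT\le qs\kappa$.

In both constructions, the row sums of $P$ are at most $2s$, and $r$ vanishes above $s$.
Let $\eta>0$ be a small rational constant.
Choose $t=O(\eta^{-2}\log k)$ such that $\eta t$ is an integer and $2e^{-\eta^2t/2}<1/k$.
Greedily select $z_1,\ldots,z_k\in\{-1,1\}^t$ with $|z_j\cdot z_l|\le\eta t$ for $j\ne l$.
By Hoeffding's inequality, each selected vector excludes less than a fraction $1/k$ of the $2^t=k^{O(1)}$ candidates.
The selection therefore succeeds in polynomial time.
Define
$$p'_{ij}=\sum_{l=1}^k p_{il}\,(z_l\cdot z_j+\eta t).$$
The matrix $P'$ is integral and has rank at most $t+1$.
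It satisfies $p_{ij}\le p'_{ij}/t\le p_{ij}+4\eta s$, so it is nonnegative.
The new optimum obeys
$$\OPT\le\OPT'/t\le\OPT+4\eta s^2q\kappa.$$
For sufficiently small $\eta$, the last term is less than $\varepsilon s\kappa/2$ in (a) and less than $s\kappa/24$ in (b).
Both gaps survive.
Finally, we add polynomially many campaigns with zero preferences and zero capacity, until $t+1\le\alpha\log_2k$ holds for the new number $k$ of campaigns.
\end{Proof}

The logarithm in Theorem~\ref{thm:log} has the right order.
For rank $o(\log k)$ and fixed $\varepsilon$, Theorem~\ref{thm:ptas} runs in time $2^{k^{o(1)}}N^{O(1)}$.
A polynomial-time reduction giving any constant gap at such a rank would thus put every problem of NP in deterministic time $2^{N^{o(1)}}$.

It also matters that the matrix of low rank is itself nonnegative.
If $S_i$ is the $i$th set above, the matrix with entries $1-\prod_{l\in S_i}(j-l)^2$ has rank at most $2s+1$, and its positive part is the incidence matrix.
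So the gap in (a) already occurs for preferences obtained by replacing the negative entries of a constant-rank matrix with zeros.

\section{Concluding Remarks\label{sec:con}}
We gave a PTAS for multicampaign assignment with a nonnegative preference matrix of fixed rank, with no restriction on the response suppression functions or the capacity bounds.
Exact optimization is already strongly NP-hard at rank one.
Hardness of approximation by a constant factor appears at logarithmic rank, and no earlier unless NP has subexponential algorithms.

The scheme is not meant to be run as it stands, because its exponent grows exponentially with $d$ and $1/\varepsilon$.
When responses vanish after a bounded number $H$ of recommendations, its running time has the form $f(d,\varepsilon,H)\,N^{O(1)}$.
We do not know whether a running time $f(d,\varepsilon)\,N^{O(1)}$ is possible for unbounded $H$.

\end{document}
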